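# Large inertia and exact convergence rates for strongly pseudomonotone equilibrium problems in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inertial methods with vanishing stepsizes $\lambda_n$ for strongly pseudomonotone equilibrium problems of Lipschitz type. A method with one proximal step per iteration, which evaluates the bifunction at the current iterate, converges strongly for all inertial parameters with $\sup\theta_n<1$, provided the stepsizes are nonincreasing and non-summable. It also admits $\theta_n\to1$. For $\lambda_n=(n+1)^{-p}$ and $\theta_n=1-\alpha(n+1)^{-q}$, with $p>0$, $0<\alpha<1$ and $0\le q<1$, it converges on all such problems if and only if $2q<p\le 1+q$. We also find the exact exponent of the worst-case rate. The same results hold for the inertial extragradient method under a further condition, which is satisfied by monotone bifunctions and by Lipschitz variational inequalities. Without that condition, the extragradient method can diverge for every constant inertial parameter in $(1/2,1)$.

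**Keywords:** Equilibrium problem, strongly pseudomonotone bifunction, Lipschitz-type condition, inertial method, convergence rate.

**2020 MSC:** 47J25, 47H05, 65K15, 90C33.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f$ be a bifunction that vanishes on the diagonal of $K\times K$. We consider the equilibrium problem of Blum and Oettli [4]:
$$\text{find } x^*\in K \text{ such that } f(x^*,y)\ge0\quad\forall y\in K. \tag{EP}$$
Convex minimization, variational inequalities and Nash games can all be put in this form.

For strongly pseudomonotone bifunctions of Lipschitz type, Hieu [6] showed that the extragradient method converges strongly if $\lambda_n\to0$ and $\sum\lambda_n=\infty$. No constant of $f$ has to be known. Rehman, Pakkaranang, Hussain and Wairojjana [13] added inertia:
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\arg\min_{y\in K}\{\lambda_nf(w_n,y)+\frac12\|w_n-y\|^2\},\\ x_{n+1}=\arg\min_{y\in K}\{\lambda_nf(y_n,y)+\frac12\|w_n-y\|^2\}.\end{cases}\tag{1.1}$$
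Their Theorem 3.5 gives strong convergence, without a rate, for $\theta_n\le\theta<\sqrt5-2$. Its proof also uses that $\{\theta_n\}$ is nondecreasing.

The closest other result is due to Hieu [7]. His one-step method allows nondecreasing $\theta_n\le\theta<1/3$, the classical bound of Alvarez and Attouch [1], under a stronger Lipschitz-type condition. Larger parameters have been admitted by imposing conditions that involve the iterates [9, 16], by under-relaxation [8], or by adding correction terms [11]. Linear rates for constant or adaptive stepsizes appear in [7, 11, 15]. In convex minimization, parameters close to one are standard [2, 12], because the objective serves as a potential energy. A general bifunction comes with no such function.

In this paper we construct a substitute for the objective and use it to pass the bound $1/3$ without any of these devices. We treat (1.1) together with a cheaper method in which $y_n=x_n$. For the cheaper method we obtain the following under the assumptions on $f$ made in [13].

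1. Arbitrary parameters with $\sup\theta_n<1$ are allowed when the stepsizes are vanishing, non-summable and nonincreasing. For $\sup\theta_n<1/3$, monotonicity of the stepsizes is not needed.
2. Under a regularity condition, $\theta_n$ may tend to one. The requirements then become $\lambda_n/(1-\theta_n)^2\to0$ and $\sum\lambda_n/(1-\theta_n)=\infty$, and neither can be dropped. In particular, the stepsizes may be summable.
3. In all these cases $\|x_n-x^*\|=O(e^{-(\gamma-\varepsilon)S_n})$ for every $\varepsilon>0$. Here $\gamma$ is the modulus of strong pseudomonotonicity, and $S_n=\sum_{j<n}\lambda_j/(1-\theta)$ for constant inertia $\theta$. The constant $\gamma$ in the exponent is optimal.

Method (1.1) needs the Lipschitz-type condition also at first arguments outside $K$. For this method we prove the same rate whenever $\sup\theta_n<1/3$, which contains [13, Theorem 3.5]. All of 1–3 hold for it if $f(x,y)+f(y,x)\le k\|x-y\|^2$ for some $k$. An example shows that this extra condition cannot be removed.

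Several ingredients are borrowed. Evaluating the operator at $x_n$ rather than at $w_n$ goes back to Polyak [12] and Moudafi and Oliny [10]. The sequence $t_n$ below, and its use in energy estimates, come from Attouch and Cabot [2]. A balance between squared damping and the non-potential part of an operator appears in Attouch and Maingé [3]. Our potential adapts Rockafellar's construction for cyclically monotone maps [14], and we bound it by a subdivision argument in the spirit of Young [17].

Section 2 contains the assumptions and the potential. Section 3 gives the algorithm and the convergence theorem. Section 4 contains examples and the sharpness results.

## 2. Preliminaries

**Definition 2.1.** A bifunction $f$ is

(i) *monotone* on $K$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;

(ii) *strongly pseudomonotone* on $K$ with modulus $\gamma>0$ if, for $x,y\in K$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$;

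(iii) of *Lipschitz type* on $K$ if, for some $k>0$ and all $x,y,z\in K$,
$$f(x,z)\le f(x,y)+f(y,z)+k\|x-y\|^2+k\|y-z\|^2.\tag{2.1}$$

The usual form of (iii), with two constants $k_1,k_2$, gives (2.1) with $k=\max\{k_1,k_2\}$.

**Assumption 1.** The bifunction $f:K\times K\to\mathbb R$ satisfies:

- (f1) $f(x,x)=0$, and there are $x^*\in K$ and $\gamma>0$ with $\Psi(x):=-f(x,x^*)\ge\gamma\|x-x^*\|^2$ for all $x\in K$;
- (f2) $f$ is of Lipschitz type on $K$;
- (f3) $f(x,\cdot)$ is convex and lower semicontinuous on $K$ for each $x\in K$.

The inequality in (f1) holds whenever $f$ is strongly pseudomonotone and $x^*$ solves (EP).

Conversely, Assumption 1 makes $x^*$ the unique solution. Indeed, (2.1) and (f1) give $f(x^*,y)\ge-2k\|y-x^*\|^2$. Apply this at $x^*+s(y-x^*)$, use convexity, divide by $s$ and let $s\downarrow0$. This gives $f(x^*,y)\ge0$. Any solution $\bar x$ has $\Psi(\bar x)\le0$, so $\bar x=x^*$.

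Two further conditions are used only for method (1.1):

- (f4) $f$ is defined on $\mathbb E\times K$, and (2.1) and (f3) hold for all $x\in\mathbb E$;
- (f5) $f(x,y)+f(y,x)\le k\|x-y\|^2$ for all $x,y\in K$, after enlarging $k$ if necessary.

Condition (f4) is implicit in [13], where (2.1) is applied with $x=w_n$. Condition (f5) holds for every monotone $f$.

**Lemma 2.2** (see [7, Lemma 2.1]). *Let $g:K\to\mathbb R$ be convex and lower semicontinuous, let $\lambda>0$, and let $p$ minimize $\lambda g+\frac12\|\cdot-w\|^2$ over $K$. Then*
$$\langle p-w,p-y\rangle\le\lambda\,(g(y)-g(p))\qquad\forall y\in K.$$

A *chain* is a finite sequence $z_0,\dots,z_N$ in $K$, with $N\ge0$. Its *length* is $\sum_{i<N}\|z_{i+1}-z_i\|$.

**Lemma 2.3.** *Under Assumption 1, every chain of length $\ell$ satisfies*
$$f(z_0,z_N)\le\sum_{i<N}f(z_i,z_{i+1})+4k\ell^2.$$

*Proof.* We use induction on $N$; the cases $N\le1$ are trivial. Let $j\le N-1$ be the largest index for which $z_0,\dots,z_j$ has length at most $\ell/2$. Then $z_{j+1},\dots,z_N$ also has length at most $\ell/2$. Two applications of (2.1) give
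$$f(z_0,z_N)\le f(z_0,z_j)+f(z_j,z_{j+1})+f(z_{j+1},z_N)+2k\ell^2 .$$
By the induction hypothesis, each of the two subchains adds an error of at most $k\ell^2$. □

From now on we translate the problem so that $x^*=0$ in all proofs. Put
$$\Delta(x,y)=\|x-y\|\,(\|x-x^*\|+\|y-x^*\|).$$

**Lemma 2.4** (Potential). *Under Assumption 1 there is a function $\Phi:K\to\mathbb R$ such that, for all $x,y\in K$,*
$$0\le\Phi(x)\le(1+3k/\gamma)\Psi(x),\tag{2.2}$$
$$\Phi(y)-\Phi(x)\le f(x,y)+45k\,\Delta(x,y).\tag{2.3}$$

*Proof.* Define
$$\Phi(x)=\sup\Big\{-\sum_{i<N}\big[f(z_i,z_{i+1})+45k\,\Delta(z_i,z_{i+1})\big]\Big\},$$
where the supremum is over all chains with $z_0=x$. The chain with $N=0$ gives $\Phi\ge0$. Placing $x$ in front of a chain that starts at $y$ gives (2.3), once $\Phi$ is known to be finite. It remains to prove the upper bound in (2.2).

Fix a chain and put $\Omega=\sum_{i<N}\Delta(z_i,z_{i+1})$. Cut the chain into consecutive blocks as follows. A block that starts at $z_a$ ends at the first index $b>a$ at which its length reaches $\|z_a\|/2$. If there is no such index, it ends at $b=N$.

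Consider one block. Let $\rho=\|z_a\|$, let $\ell$ be its length, $\beta$ the length of its last edge, and $\Omega'$ its share of $\Omega$. We have $\ell-\beta\le\rho/2$, so every edge of the block starts at a point of norm at least $\rho/2$. Hence $\Omega'\ge\rho\ell/2$. Also $\Omega'\ge\beta^2$, because $\Delta(x,y)\ge\|x-y\|^2$. Therefore
$$\ell^2\le\tfrac{\rho}{2}\ell+\beta\big(\tfrac\rho2+\beta\big)\le3\Omega'.$$
By (2.1) for the triple $z_a,z_b,0$ and by Lemma 2.3,
$$\Psi(z_b)-\Psi(z_a)\le\sum_{a\le i<b}f(z_i,z_{i+1})+5k\ell^2+k\|z_b\|^2.$$

If $\ell\ge\rho/2$, then $\|z_b\|\le3\ell$, and the last two terms total at most $42k\Omega'$.

The case $\ell<\rho/2$ can occur only in the final block. There $\|z_b\|^2\le3\rho^2$. Moreover $\rho^2\le\|z_0\|^2+\Omega$, since $\big|\|x\|^2-\|y\|^2\big|\le\Delta(x,y)$. So the last two terms total at most $15k\Omega'+3k(\|z_0\|^2+\Omega)$.

Summing over the blocks and using $\Psi(z_N)\ge0$, we get
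$$-\Psi(z_0)\le\sum_{i<N}f(z_i,z_{i+1})+45k\Omega+3k\|z_0\|^2.$$
Thus $\Phi(x)\le\Psi(x)+3k\|x\|^2$, and (f1) gives (2.2). □

## 3. The algorithm and its strong convergence analysis

**Algorithm 3.1.**

**Initialization:** Choose $x_{-1}\in\mathbb E$, $x_0\in K$, stepsizes $\lambda_n>0$ and parameters $\theta_n\in[0,1]$. Fix one of the variants H (heavy ball) and E (extragradient). In variant E, any $x_0\in\mathbb E$ is allowed.

**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and
$$y_n=x_n\quad\text{(H)},\qquad\qquad y_n=\arg\min_{y\in K}\{\lambda_nf(w_n,y)+\tfrac12\|w_n-y\|^2\}\quad\text{(E)}.$$

**Step 2:** Put
$$x_{n+1}=\arg\min_{y\in K}\{\lambda_nf(y_n,y)+\tfrac12\|w_n-y\|^2\},$$
increase $n$ by one, and return to Step 1.

Variant E is method (1.1), and (f4) is always assumed for it. Variant H solves one subproblem per iteration and uses $f$ only on $K\times K$.

Following [2], set
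$$t_n=1+\sum_{i\ge n}\prod_{j=n}^{i}\theta_j,$$
and assume that these numbers are finite. Then $a_n:=t_n-1=\theta_nt_{n+1}$. Define
$$\sigma_n=\lambda_nt_{n+1},\qquad \mu_n=\lambda_nt_{n+1}^2,\qquad S_n=\sum_{j<n}\sigma_j .$$
Note that $\lambda_n\le\sigma_n\le\mu_n$. For constant inertia, $t_n=1/(1-\theta)$. Our stepsize conditions are
$$(T_1):\ \mu_n\to0,\qquad\qquad (T_2):\ S_n\to\infty.$$
If $\sup\theta_n<1$, they say exactly that $\lambda_n\to0$ and $\sum\lambda_n=\infty$. We also require one of the following:

- $(R_1)$ $\sup\theta_n<1/3$;
- $(R_2)$ $\sup\theta_n<1$ and $\limsup\lambda_{n+1}/\lambda_n\le1$;
- $(R_3)$ $\limsup\, t_{n+1}(\mu_{n+1}/\mu_n-1)\le0$.

Condition $(R_3)$ holds, for example, if $\{\mu_n\}$ is eventually nonincreasing.

Write $d_n=x_n-x_{n-1}$ and $r_n=\|y_n-x_{n+1}\|$.

**Lemma 3.2.** *Let Assumption 1 hold with $x^*=0$. Let $n\ge1$, $\lambda_nk\le1/6$ and $s\in(0,1]$. Then*
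$$r_n^2\le2(\|d_n\|^2+\|d_{n+1}\|^2),\tag{3.1}$$
$$\langle d_{n+1}-\theta_nd_n,x_{n+1}\rangle\le\lambda_n\big[-\Psi(x_{n+1})+ks\|x_{n+1}\|^2+kr_n^2/s\big].\tag{3.2}$$
*For variant H, and for variant E under* (f5), *we also have*
$$\langle d_{n+1}-\theta_nd_n,d_{n+1}\rangle\le\lambda_n\big[-f(x_n,x_{n+1})+kr_n^2+2k\|d_{n+1}\|^2\big].\tag{3.3}$$

*Proof.* Since $x_{n+1}-w_n=d_{n+1}-\theta_nd_n$, Lemma 2.2 gives
$$\langle d_{n+1}-\theta_nd_n,x_{n+1}-y\rangle\le\lambda_n[f(y_n,y)-f(y_n,x_{n+1})]\qquad\forall y\in K.\tag{3.4}$$

In variant H, $r_n=\|d_{n+1}\|$, so (3.1) is clear. In variant E, add (3.4) with $y=y_n$ to Lemma 2.2 for Step 1 with $y=x_{n+1}$. This gives
$$r_n^2\le\lambda_n[f(w_n,x_{n+1})-f(w_n,y_n)-f(y_n,x_{n+1})]\le\lambda_nk(\|w_n-y_n\|^2+r_n^2).\tag{3.5}$$
As $\|w_n-y_n\|^2\le2\|w_n-x_{n+1}\|^2+2r_n^2$, we obtain $r_n^2\le\frac23\|w_n-x_{n+1}\|^2$. This implies (3.1).

Next take $y=(1-s)x_{n+1}$ in (3.4). By (2.1) and convexity,
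$$f(y_n,y)-f(y_n,x_{n+1})\le f(x_{n+1},y)+kr_n^2+ks^2\|x_{n+1}\|^2,\qquad f(x_{n+1},y)\le-s\Psi(x_{n+1}).$$
Division by $s$ gives (3.2).

Finally take $y=x_n$ in (3.4). In variant H the bracket equals $-f(x_n,x_{n+1})$. In variant E it is at most $f(x_{n+1},x_n)+kr_n^2+k\|d_{n+1}\|^2$, and (f5) gives (3.3). □

We shall add $t_{n+1}$ times (3.2) to a multiple $W_n$ of (3.3). The next lemma supplies this multiple.

**Lemma 3.3.** *Under any of $(R_1)$–$(R_3)$ there are sequences $W_n,B_n$ and constants $c,\Gamma>0$ such that:*

(i) $0\le W_n\le\Gamma t_{n+1}^2$ *and* $a_n^2\le B_n\le\Gamma t_n^2$;

(ii) *for all $\alpha,\beta\ge0$,*
$$(\tfrac12+W_n)\beta^2-\theta_n(t_{n+1}+W_n)\alpha\beta\ge B_{n+1}\beta^2-B_n\alpha^2+c\,(t_n\alpha^2+t_{n+1}\beta^2);$$

(iii) $\limsup(\lambda_{n+1}W_{n+1}-\lambda_nW_n)/\sigma_n\le0$.

*Under $(R_1)$ one can take $W_n=0$. Under $(R_3)$ one can take $W_n=2t_{n+1}^2$, $c=1/8$ and $\Gamma=2$.*

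*Proof.* Let $\theta=\sup\theta_n$. Under $(R_1)$ we have $a_n\le a:=\theta/(1-\theta)<1/2$. Take $W_n=0$ and $B_n=1/4$. The left side of (ii) is at least
$$\tfrac14(\beta^2-\alpha^2)+\big(\tfrac14-\tfrac a2\big)(\alpha^2+\beta^2).$$
Since $t_n\le3/2$, we may take $c=(1-2a)/6$ and $\Gamma=1$.

Under $(R_2)$ put $s_n=1/(1-\theta)$, and under $(R_3)$ put $s_n=t_n$. In both cases $s_n\ge t_n$ and $\theta_ns_{n+1}\le s_n-1$. Take
$$W_n=2s_{n+1}^2,\qquad B_n=(s_n-1)^2+s_n/8 .$$
Then (i) holds with $\Gamma=2\sup_n(s_n/t_n)^2$. Writing $s=s_{n+1}$, we have
$$\theta_n(t_{n+1}+W_n)\alpha\beta\le(s_n-1)(1+2s)\alpha\beta\le(s_n-1)^2\alpha^2+(s+\tfrac12)^2\beta^2,$$
$$\tfrac12+2s^2-(s+\tfrac12)^2=(s-1)^2+s-\tfrac34\ge B_{n+1}+s/8.$$
These give (ii) with $c=1/8$.

The quotient in (iii) equals $2s^2(\lambda_{n+1}/\lambda_n-1)/t_{n+1}$ under $(R_2)$, and $2t_{n+1}(\mu_{n+1}/\mu_n-1)$ under $(R_3)$. This proves (iii). □

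With $x^*=0$, define for $n\ge1$
$$H_n=\tfrac12\|x_n\|^2+a_n\langle d_n,x_n\rangle,\qquad E_n=H_n+B_n\|d_n\|^2+\lambda_nW_n\Phi(x_n).$$
Since $B_n\ge a_n^2$ and $\Phi\ge0$,
$$E_n\ge\tfrac14\|x_n\|^2.\tag{3.6}$$

**Lemma 3.4.** *Let Assumption 1 hold, and let $W_n,B_n$ be as in Lemma 3.3. For variant E, assume* (f5) *unless $W_n\equiv0$. For each $\varepsilon\in(0,\gamma)$ there is $\eta>0$, depending only on $\varepsilon,\gamma,k,c,\Gamma$, with the following property. If $n\ge1$,*
$$\mu_n\le\eta,\qquad\mu_{n+1}\le\eta\qquad\text{and}\qquad\lambda_{n+1}W_{n+1}-\lambda_nW_n\le\eta\sigma_n,$$
*then $E_{n+1}\le e^{-2(\gamma-\varepsilon)\sigma_n}E_n$.*

*Proof.* Choose $\delta\in(0,1/3)$ such that $\gamma':=\gamma(1-3\delta)/(1+2\delta)>\gamma-\varepsilon$. Below, $C$ denotes constants that depend only on $\delta,\gamma,k,\Gamma$. We take $\eta\le1/(6k)$ and decrease it finitely many times. Put
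$$\Psi_+=\Psi(x_{n+1}),\qquad D_n=t_n\|d_n\|^2+t_{n+1}\|d_{n+1}\|^2,$$
$$I_n=\langle d_{n+1}-\theta_nd_n,\ t_{n+1}x_{n+1}+W_nd_{n+1}\rangle.$$

Using $t_{n+1}=1+a_{n+1}$ and $\theta_nt_{n+1}=a_n$, we expand
$$I_n=H_{n+1}-H_n+(\tfrac12+W_n)\|d_{n+1}\|^2-\theta_n(t_{n+1}+W_n)\langle d_n,d_{n+1}\rangle .$$
By Lemma 3.3(ii),
$$I_n\ge H_{n+1}-H_n+B_{n+1}\|d_{n+1}\|^2-B_n\|d_n\|^2+cD_n.\tag{3.7}$$

We now bound $I_n$ from above. By (3.1), $r_n^2\le2D_n$. So (3.2) with $s=\min\{1,\delta\gamma/k\}$ gives
$$t_{n+1}\langle d_{n+1}-\theta_nd_n,x_{n+1}\rangle\le-(1-\delta)\sigma_n\Psi_++C\mu_nD_n.\tag{3.8}$$
We have $\lambda_nW_n\le\Gamma\mu_n$ and $\Delta(x_n,x_{n+1})\le\|d_{n+1}\|(2\|x_{n+1}\|+\|d_{n+1}\|)$. Hence (3.3) and (2.3) give
$$\begin{aligned}W_n\langle d_{n+1}-\theta_nd_n,d_{n+1}\rangle&\le\lambda_nW_n[\Phi(x_n)-\Phi(x_{n+1})]+C\mu_n\|d_{n+1}\|\|x_{n+1}\|+C\mu_nD_n\\&\le\lambda_nW_n[\Phi(x_n)-\Phi(x_{n+1})]+\delta\sigma_n\Psi_++C\mu_nD_n.\end{aligned}\tag{3.9}$$
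The second line uses Young's inequality, (f1), and $\mu_n^2/\sigma_n=\mu_nt_{n+1}$. If $W_n=0$, the bound (3.9) is trivial and (3.3) is not needed.

Combining (3.7)–(3.9), we obtain
$$E_{n+1}-E_n\le-(1-2\delta)\sigma_n\Psi_++(\lambda_{n+1}W_{n+1}-\lambda_nW_n)\Phi(x_{n+1})-(c-C\mu_n)D_n.$$
By (2.2), for small $\eta$ this implies
$$E_{n+1}-E_n\le-(1-3\delta)\sigma_n\Psi_+-\tfrac c2D_n.\tag{3.10}$$

On the other hand, Young's inequality, Lemma 3.3(i) and (2.2) show that, for small $\eta$,
$$2\gamma E_{n+1}\le(1+\delta+C\mu_{n+1})\Psi_++Ct_{n+1}^2\|d_{n+1}\|^2\le(1+2\delta)\Psi_++Ct_{n+1}D_n .$$
Since $\sigma_nt_{n+1}=\mu_n$, it follows that
$$2\gamma'\sigma_nE_{n+1}\le(1-3\delta)\sigma_n\Psi_++C\mu_nD_n.$$
With (3.10), this gives $(1+2\gamma'\sigma_n)E_{n+1}\le E_n$ for small $\eta$. Finally, $1+2\gamma'\sigma\ge e^{2(\gamma-\varepsilon)\sigma}$ for all $\sigma\in[0,\eta]$ if $\eta$ is small. □

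**Theorem 3.5.** *Let Assumption 1, $(T_1)$ and $(T_2)$ hold. Consider any of the following cases:*

(a) *variant H, under one of $(R_1)$, $(R_2)$, $(R_3)$;*

(b) *variant E with* (f4), *under $(R_1)$;*

(c) *variant E with* (f4) *and* (f5), *under $(R_2)$ or $(R_3)$.*

*Then $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ converge strongly to the unique solution $x^*$ of* (EP). *Moreover, for every $\varepsilon\in(0,\gamma)$ there is $C_\varepsilon$, depending also on the problem, the parameters and the starting points, such that*
$$\|x_n-x^*\|+\|y_n-x^*\|+\|w_n-x^*\|\le C_\varepsilon\, e^{-(\gamma-\varepsilon)S_n}\qquad\forall n\ge0.\tag{3.11}$$

*Proof.* By $(T_1)$ and Lemma 3.3(iii), Lemma 3.4 applies for all $n\ge N$, for some $N$. With (3.6), this gives
$$\|x_n\|^2\le4E_N\,e^{-2(\gamma-\varepsilon)(S_n-S_N)}\qquad(n\ge N).$$
The same bound, with a larger constant, holds for $\|d_n\|^2$, because $\{\sigma_n\}$ is bounded. It passes to $w_n$ since $\|w_n-x_n\|\le\|d_n\|$, and to $y_n$ by (3.1). Enlarging the constant covers the finitely many remaining indices. Convergence follows from $(T_2)$. □

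None of the parameter conditions involves $\gamma$ or $k$. The next corollary removes $t_n$ from the hypotheses.

**Corollary 3.6.** *Let Assumption 1 hold, together with* (f4) *and* (f5) *for variant E. Let $\theta_n\in[0,1)$ and $b_n=1/(1-\theta_n)$. Suppose that $b_{n+1}-b_n\to0$, that $\{\lambda_n\}$ is nonincreasing, and that*
$$\frac{\lambda_n}{(1-\theta_n)^2}\to0,\qquad\sum_n\frac{\lambda_n}{1-\theta_n}=\infty.$$
*Then* (3.11) *holds with $S_n$ replaced by $\sum_{j<n}\lambda_j/(1-\theta_j)$.*

*Proof.* Fix a large $n$ and put $\pi_i=\prod_{j=n}^{i-1}\theta_j$, so that $t_n=\sum_{i\ge n}\pi_i$. We have
$$\pi_ib_i-\pi_{i+1}b_{i+1}=\pi_i\,[1-\theta_i(b_{i+1}-b_i)],$$
and the bracket tends to $1$. Hence $t_n<\infty$, and $\pi_ib_i$ decreases to a limit. The limit is zero, because $b_i=o(i)$ gives $\sum1/b_i=\infty$, while $\sum\pi_i<\infty$. Summing the identity gives $t_n/b_n\to1$, and therefore
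$$t_{n+1}/b_n\to1.\tag{3.12}$$
This yields $(T_1)$, $(T_2)$ and $S_n\sim\sum_{j<n}\lambda_jb_j$. It also yields $t_{n+1}-t_n=t_{n+1}/b_n-1\to0$. Since $\lambda_{n+1}\le\lambda_n$,
$$t_{n+1}(\mu_{n+1}/\mu_n-1)\le(t_{n+2}-t_{n+1})(1+t_{n+2}/t_{n+1})\to0 .$$
So $(R_3)$ holds, and Theorem 3.5 applies. □

**Corollary 3.7.** *Let $f$ be as in Corollary 3.6 and let $\varepsilon\in(0,\gamma)$. There is $\eta=\eta(\varepsilon,\gamma,k)>0$ such that, for every constant $\theta\in[0,1)$ and every constant stepsize $0<\lambda\le\eta(1-\theta)^2$,*
$$\|x_n-x^*\|=O\big(e^{-(\gamma-\varepsilon)\lambda n/(1-\theta)}\big).$$

*Proof.* Use the weights for $(R_3)$. Then $c=1/8$, $\Gamma=2$, $\mu_n\le\eta$, and $\lambda_nW_n$ is constant. Lemma 3.4 therefore applies for all $n\ge1$. □

For comparison, the linear rate in [7, Theorem 5.2] requires, among other things, $\theta<2\gamma\lambda$.

**Note.** Let $G$ be $L$-Lipschitz and put $f(x,y)=\langle G(x),y-x\rangle$. Then (f2), (f3) and (f5) hold with $k=L$. Condition (f4) holds too if $G$ is $L$-Lipschitz on all of $\mathbb E$. Writing $P_K$ for the metric projection, we obtain the following result for variational inequalities.

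**Corollary 3.8.** *Let $G:K\to\mathbb E$ be Lipschitz and strongly pseudomonotone with modulus $\gamma$, and let $x^*$ solve the variational inequality for $G$ on $K$. Assume $(T_1)$, $(T_2)$ and one of $(R_1)$–$(R_3)$. Then the iteration*
$$x_{n+1}=P_K(w_n-\lambda_nG(x_n))$$
*satisfies $\|x_n-x^*\|=O(e^{-(\gamma-\varepsilon)S_n})$ for every $\varepsilon\in(0,\gamma)$. If $G$ is Lipschitz on $\mathbb E$, the same holds for*
$$y_n=P_K(w_n-\lambda_nG(w_n)),\qquad x_{n+1}=P_K(w_n-\lambda_nG(y_n)).$$

## 4. Examples and sharpness

The examples in this section are analytical; we report no numerical experiments.

### 4.1. The Nash–Cournot model

The test problem of [13] has a box as its feasible set and
$$f(x,y)=\langle M_1x+M_2y+m,\,y-x\rangle .$$
Here $M_2$ is symmetric positive semidefinite and $M=M_1-M_2$ is symmetric positive definite. Direct calculation gives
$$f(x,y)+f(y,x)=-\langle M(x-y),x-y\rangle,\qquad f(x,z)-f(x,y)-f(y,z)=\langle M(x-y),z-y\rangle.$$
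So (f1)–(f5) hold, with $\gamma$ the least eigenvalue of $M$.

All six stepsize sequences tested in [13] satisfy $\lambda_{n+1}/\lambda_n\to1$. With any of them, both variants converge for every constant $\theta<1$. For $\lambda_n=1/(n+1)$, the error is $O(n^{-(\gamma-\varepsilon)/(1-\theta)})$.

### 4.2. Optimality of the rate and of the stepsize conditions

Let $K=\mathbb E$ be $\mathbb R$ or $\mathbb C\cong\mathbb R^2$. For a scalar $g$ with $\operatorname{Re}g>0$, put $f_g(x,y)=\langle gx,y-x\rangle$. This bifunction is strongly monotone and satisfies (f1)–(f5), with $\gamma=\operatorname{Re}g$ and $x^*=0$.

**Proposition 4.1.** *Let $\theta_n\in(0,1]$, $t_n<\infty$ and $\lambda_n\to0$. The following hold for both variants.*

(i) *Suppose $\mu_n\to0$, and let $\gamma,\varepsilon>0$. For $f_\gamma$ on $\mathbb R$ there are starting points and $c_0>0$ such that $|x_n|\ge c_0e^{-(\gamma+\varepsilon)S_n}$ for all large $n$.*

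(ii) *Suppose $\liminf\mu_n>0$. For some $f_g$ on $\mathbb C$ and some starting points, $\{x_n\}$ is unbounded.*

*Proof.* The iteration is $x_{n+1}=w_n-\lambda_ngy_n$, where $y_n=x_n$ in variant H and $y_n=(1-\lambda_ng)w_n$ in variant E. In this linear recursion, the coefficient of $x_{n-1}$ is $-\theta_n$ or $-\theta_n(1-\lambda_ng+\lambda_n^2g^2)$, respectively. It is nonzero if $\arg g\ne\pm\pi/3$, which will be the case. So for any $N$ we can choose starting points that lead to $x_{N-1}=x_N=1$.

Put $\tau_n=1/t_{n+1}$, $v_n=a_nd_n$ and $u_n=t_{n+1}d_{n+1}$. Then $\sigma_n=\mu_n\tau_n$, $w_n=x_n+\tau_nv_n$, and
$$u_n=v_n-\sigma_ngy_n,\qquad x_{n+1}=x_n+\tau_nu_n,\qquad v_{n+1}=(1-\tau_n)u_n.\tag{4.1}$$

(i) Choose $\delta\in(0,1)$ with $\gamma\delta<\varepsilon$, and put $\kappa_n=\gamma(1+\delta)\sigma_n$. Take $N$ so large that, for $n\ge N$,
$$\gamma(1+\delta)^2\mu_n\le\delta\qquad\text{and}\qquad1-\kappa_n\ge e^{-(\gamma+\varepsilon)\sigma_n}.$$
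The points $z_n=x_n+v_n$ satisfy $z_{n+1}=z_n-\gamma\sigma_ny_n$.

Suppose $|v_n|\le\delta|z_n|$, which is true for $n=N$ since $v_N=0$. Then $|x_n|$, $|w_n|$ and $|y_n|$ are at most $(1+\delta)|z_n|$. Hence $|z_{n+1}|\ge(1-\kappa_n)|z_n|$. Since $(1+\delta)\kappa_n\le\delta\tau_n$, we also get
$$|v_{n+1}|\le(1-\tau_n)(\delta+\kappa_n)|z_n|\le\delta(1-\kappa_n)|z_n|\le\delta|z_{n+1}|.$$
By induction, $|x_n|\ge(1-\delta)\prod_{j=N}^{n-1}(1-\kappa_j)$ for $n\ge N$. This proves (i).

(ii) Let $\mu_n\ge\mu>0$ for large $n$. Take $g=1+iL$ with $L=2+1/\mu$. Put $b=1+i$ and
$$V_n=\tfrac12|x_n|^2+\operatorname{Re}(b\,\bar x_nv_n).$$
From (4.1),
$$V_{n+1}-V_n=\tau_n\big(1-\tfrac{\tau_n}2\big)|u_n|^2-\tau_n\operatorname{Re}(i\bar x_nu_n)+(L-1)\sigma_n|x_n|^2-\sigma_n\operatorname{Re}\big(bg\,\bar x_n(y_n-x_n)\big).$$
Since $\tau_n|x_n||u_n|\le\frac14\tau_n|u_n|^2+\mu^{-1}\sigma_n|x_n|^2$, the first three terms total at least $\frac14\tau_n|u_n|^2+\sigma_n|x_n|^2$.

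The last term vanishes in variant H. In variant E we have $y_n=(1+O(\lambda_n))x_{n+1}$, so $|y_n-x_n|\le C(\tau_n|u_n|+\lambda_n|x_n|)$. Because $\sigma_n\tau_n=\lambda_n$, the last term is then $O(\sqrt{\lambda_n})(\tau_n|u_n|^2+\sigma_n|x_n|^2)$.

Hence there are $N$ and $c_1>0$, independent of the starting points, such that
$$V_{n+1}-V_n\ge c_1\tau_n(|x_n|+|u_n|)^2\qquad(n\ge N).$$
Choose the starting points so that $x_{N-1}=x_N=1$. Then $V_n\ge1/2$ for $n\ge N$.

Suppose that $|x_n|\le A$ for all $n$. By (4.1), $V_{n+1}\le2A(|x_n|+|u_n|)$. So, for some $c_2>0$,
$$V_{n+1}-V_n\ge c_2\tau_nV_{n+1}^2\ge c_2\tau_nV_nV_{n+1}.$$
Thus $1/V_n-1/V_{n+1}\ge c_2\tau_n$, which forces $\sum\tau_n<\infty$.

Now consider the positive numbers $t_n\prod_{j<n}\theta_j$. They are the tails of a convergent series, so they tend to zero. Their successive ratios are $1-1/t_n$. Hence $\sum\tau_n=\infty$, a contradiction. □

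Part (i) shows that $\gamma$ cannot be replaced by a larger constant in (3.11). It also shows that convergence fails when $\mu_n\to0$ and $\{S_n\}$ is bounded.

Call a choice of parameters *universal* if $x_n\to x^*$ for all starting points and all problems satisfying Assumption 1. For variant E, we restrict this to problems that also satisfy (f4) and (f5).

**Theorem 4.2.** *The following hold for both variants.*

(i) *Let $\theta_n\in(0,1]$, $t_n<\infty$ and $\lambda_n\to0$, and let $\{\mu_n\}$ be eventually monotone. The parameters are universal if and only if $(T_1)$ and $(T_2)$ hold.*

(ii) *Let $\lambda_n=(n+1)^{-p}$ and $\theta_n=1-\alpha(n+1)^{-q}$, with $p>0$, $0<\alpha<1$ and $0\le q<1$. The parameters are universal if and only if $2q<p\le1+q$.*

*Proof.* (i) If $(T_1)$ holds, then $\{\mu_n\}$ is eventually nonincreasing, so $(R_3)$ holds. Theorem 3.5 and Proposition 4.1(i) then show that universality is equivalent to $(T_2)$. If $(T_1)$ fails, then $\liminf\mu_n>0$, and Proposition 4.1(ii) applies.

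(ii) Sufficiency is Corollary 3.6. The proof of (3.12) used only $b_{n+1}-b_n\to0$. So $\mu_n\sim\alpha^{-2}n^{2q-p}$ and $\sigma_n\sim\alpha^{-1}n^{q-p}$. If $p\le2q$, apply Proposition 4.1(ii). If $p>1+q$, apply Proposition 4.1(i). □

For example, $p=5/4$ and $q=1/2$ give summable stepsizes and the error bound $O(\exp(-4(\gamma-\varepsilon)n^{1/4}/\alpha))$.

### 4.3. Divergence of the extragradient variant without (f5)

**Proposition 4.3.** *Let $\theta\in(1/2,1)$. There is a strongly pseudomonotone bifunction on $K=\mathbb R$ satisfying* (f1)–(f4) *with the following property. For some $n_0$ and some starting points, variant E with $\theta_n=\theta$ and $\lambda_n=1/(n+n_0)$ generates an unbounded sequence.*

By Theorem 3.5(a), variant H converges on this problem with the same parameters.

*Proof.* Let $m$ be the least integer with $Q:=\theta+\dots+\theta^m>1$. Then $Q<2$, so $R:=(Q+1)/(Q-1)>3$. Choose $\nu>R$ so close to $R$ that $\zeta_*=1/\nu$ and $\xi_*=R/\nu$ satisfy
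$$\xi_*<1<\xi_*+\theta^{m+1}(\xi_*-\zeta_*).\tag{4.2}$$

*The bifunction.* For $s,t,u\ge0$, define
$$\varphi_s(u)=\begin{cases}\min\{e^s,e^{\nu u}\},&u\le s,\\ e^{\nu u},&u>s,\end{cases}\qquad F(s,t)=\int_s^t\varphi_s(u)\,du,$$
and put
$$f(x,y)=F(|x|,|y|)+x(y-x).$$
Each $\varphi_s$ is positive and nondecreasing. So $f$, which is jointly continuous, is convex in $y$.

If $|y|<|x|$, then $f(x,y)<0$. If $|y|\ge|x|$, then $f(y,x)\le y(x-y)\le-\frac12(x-y)^2$. Thus $f$ is strongly pseudomonotone, and $x^*=0$ is its solution.

We claim that $F(s,r)\le F(s,t)+F(t,r)$ for all $r,s,t\ge0$. This is equivalent to $\int_t^r(\varphi_s-\varphi_t)\le0$. If $r\ge t$, it holds because $\varphi_s\le\varphi_t$ on $(t,\infty)$. If $r<t$, it holds whenever $\varphi_s\ge\varphi_t$ on $(r,t)$, which covers $s\ge t$ and $s\le r$. In the remaining case $r<s<t$,
$$\int_r^t(\varphi_s-\varphi_t)\ge\int_s^t(e^{\nu u}-e^t)\,du-s(e^t-e^s)=\int_s^t\big(e^{\nu u}-(1+u)e^u\big)\,du\ge0.$$
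This proves the claim. Hence (2.1) holds with $k=1/2$.

*One iteration.* Let $T_\lambda$ be the map $w_n\mapsto x_{n+1}$ for the stepsize $\lambda$. It is odd and continuous. Put $\Lambda=\log(1/\lambda)$. We claim that, as $\lambda\to0$, uniformly on compact subsets of $\{|\omega|\ne1\}$,
$$\frac{T_\lambda(\Lambda\omega)}{\Lambda}\to\begin{cases}\omega,&|\omega|<1,\\ \zeta_*\operatorname{sgn}\omega,&|\omega|>1.\end{cases}\tag{4.3}$$
Let $w=\Lambda\omega>0$. The point $y$ from Step 1 lies in $[0,(1-\lambda)w]$ and satisfies
$$(1-\lambda)w-y\le\lambda\min\{e^w,e^{\nu y}\},$$
with equality if $y>0$.

If $\omega<1$, then $\lambda e^w\to0$, so $w-y\to0$.

If $\omega>1$ and $\lambda$ is small, then $y>0$ and $\lambda e^w>w$. Hence $\lambda e^{\nu y}=(1-\lambda)w-y$. This gives $\nu y\le\Lambda+\log w$. It follows that $(1-\lambda)w-y\ge1$ for small $\lambda$, and so $\nu y\ge\Lambda$. Thus $y/\Lambda\to\zeta_*$.

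In both cases, (3.5) gives $|T_\lambda(w)-y|=O(\sqrt\lambda\,w)$. This proves (4.3).

*An unbounded orbit.* Run the inertial iteration with the limit map in (4.3), starting from a pair $(\xi,\zeta)$ near $(\xi_*,\zeta_*)$. The next $m$ iterates are
$$\zeta-(\theta+\dots+\theta^j)(\xi-\zeta),\qquad 1\le j\le m.$$
They lie in $(-1,1)$, because $\zeta_*-Q(\xi_*-\zeta_*)=-\xi_*$. By (4.2), the following extrapolated point is less than $-1$, so it is sent to $-\zeta_*$. After $m+1$ steps and a change of sign, the pair has become
$$\mathcal T(\xi,\zeta)=\big(\xi_*+Q(\xi-\xi_*)-(1+Q)(\zeta-\zeta_*),\ \zeta_*\big).$$
Fix $\rho>0$ so small that this description is valid on the box
$$\mathcal B=\{|\xi-\xi_*|\le\rho,\ |\zeta-\zeta_*|\le\rho/(2R)\},$$
and that $\zeta>0$ on $\mathcal B$. The map $\mathcal T$ sends the right edge of $\mathcal B$ into $\{\xi>\xi_*+\rho\}$ and the left edge into $\{\xi<\xi_*-\rho\}$.

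For the actual iteration, put $\Lambda_n=\log(n+n_0)$ and
$$X_j=(-1)^j(x_{n-1},x_n)/\Lambda_n,\qquad n=j(m+1).$$
Then $X_{j+1}=\mathcal T_j(X_j)$ with continuous maps $\mathcal T_j$. As $n_0\to\infty$, we have $\Lambda_{n+1}/\Lambda_n\to1$ uniformly in $n$. So (4.3) gives $\mathcal T_j\to\mathcal T$ uniformly on $\mathcal B$ and in $j$. For large $n_0$, every $\mathcal T_j$ therefore has the two edge properties above and maps $\mathcal B$ into the strip $|\zeta-\zeta_*|\le\rho/(2R)$.

Take $X_0=(\xi,\zeta_*)$. By induction and the intermediate value theorem, there are nested compact intervals $J_j\subset[\xi_*-\rho,\xi_*+\rho]$ with two properties. First, $X_0,\dots,X_j\in\mathcal B$ for all $\xi\in J_j$. Second, the endpoints of $J_j$ place $X_j$ on the left and right edges of $\mathcal B$.

For $\xi\in\bigcap_jJ_j$, every $X_j$ lies in $\mathcal B$. Since $\Lambda_n\to\infty$, the sequence $\{x_n\}$ is unbounded. □

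## 5. Conclusion

The Lipschitz-type condition yields a one-sided potential for (EP). With it, a one-step method that needs no constants of the bifunction converges for all inertial parameters bounded away from one, under nonincreasing, vanishing and non-summable stepsizes. It also converges for suitable parameters tending to one. The exponent of its worst-case rate is exact. For vanishing stepsizes, positive inertia and eventually monotone $\{\mu_n\}$, the conditions $(T_1)$ and $(T_2)$ are also necessary. The inertial extragradient method has the same properties under (f4) and (f5), and it can diverge without (f5).

Two cases are not treated here. One is variant E without (f5) for constant inertia in $[1/3,1/2]$. The other is inertia of $1/3$ or more with parameters that satisfy neither $(R_2)$ nor $(R_3)$.
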